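\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\ii}{\mathrm i}
\newcommand{\Nunif}{N_{\mathrm{unif}}}
\newcommand{\Nind}{N_{\mathrm{ind}}}
\newcommand{\Ndep}{N_{\mathrm{dep}}}
\newcommand{\Nlin}{N_{\mathrm{lin}}}

\title{The Sample Complexity of Learning Operators\\ with Many Inputs and Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
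\noindent Operators in scientific computing often take many functions as input and return many as output. Recent error bounds suggest that only the hardest input matters for the convergence rate. We determine when this is true of the number of training samples. Consider operators of $J$ Sobolev inputs that extend holomorphically to a complex neighborhood of fixed, arbitrarily small width. Suppose that $J_*$ inputs have the worst approximation exponent $a$, and put $L=\log(1/\eps)$. We prove that the number $N$ of samples needed for uniform accuracy $\eps$ satisfies
\[
\log N=\frac La+\Theta\Big(L\log\Big(1+\sqrt{J_*/L}+J/L\Big)\Big),
\]
with constants independent of the numbers of inputs and outputs. Hence the hardest input sets the exponent if and only if $J=o(L)$. The formula follows from a dimension-free counting principle that holds for arbitrary input spectra. We also treat the mean-square error, where a second transition occurs once $J$ exceeds a power of $1/\eps$. Every method with a fixed kernel then needs $J^{\Omega(L)}$ samples, and so does every method if the inputs may be dependent. For independent inputs with arbitrary laws, each output value depends, up to error $\eps$, on only $\eps^{-O(1)}$ inputs, and $e^{O(L^2)}+\eps^{-O(1)}\log J$ samples suffice.
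\end{abstract}

\section{Introduction}

Many problems in scientific machine learning ask for a surrogate of a map
\[
G:X_1\times\cdots\times X_J\longrightarrow Y_1\times\cdots\times Y_{J'}
\]
between products of function spaces. The inputs may be coefficients on different subdomains, initial data of different species, or forcing terms. Their number grows with the size of the model. Since each training sample costs a simulation or an experiment, one needs to know how many more samples the additional inputs and outputs require.

Weihs, Liao, Sun and Schaeffer \cite{WLSS} analyze a kernel encoder--decoder method for such maps. They propose that the rate of convergence is that of the hardest component, however many components there are. We call this the \emph{hardest-input principle}. They prove it for the errors made in reconstructing functions from sensors. Their bound on the learning error depends on the total number of sensors and on the fill distance of the training set. They note that it may worsen as inputs are added, and they leave open its dependence on the number of samples.

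We settle the principle for the sample complexity of analytic operators. Analytic operators include many solution maps of partial differential equations. They are the natural class for this question, because Lipschitz and $C^k$ classes admit no algebraic rate even with one input \cite{KLM}. Table~\ref{tab:regimes} summarizes the answer.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Number of inputs & Uniform error, dependent & Independent inputs,\\
 & inputs, or linear methods & arbitrary methods\\
\midrule
$J=o(L)$ & $\eps^{-1/a+o(1)}$ & $\eps^{-1/a+o(1)}$\\
$J\asymp L$ & $\eps^{-1/a-\Theta(1)}$ & $\eps^{-1/a-\Theta(1)}$\\
$2L\le J\le1/\eps$ & $(J/L)^{\Theta(L)}$ & $(J/L)^{\Theta(L)}$\\
$J>1/\eps$ & $J^{\Theta(L)}$ & between $e^{cL^2}$ and $e^{CL^2}+\eps^{-C}\log J$\\
\bottomrule
\end{tabular}
\caption{Samples needed for accuracy $\eps=e^{-L}$ when the hardest input has exponent $a$.}
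\label{tab:regimes}
\end{table}

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{A counting principle for analytic operators.}
Theorem~\ref{thm:count} bounds the sample complexity from both sides by counting the products of rescaled input singular values that are at least $\eps$. The rescaling depends only on the width of the complex neighborhood. No decay rate is assumed, the inputs need not be small, and there may be infinitely many of them.

\item \textbf{The cost of additional inputs.}
Theorem~\ref{thm:law} proves the formula in the abstract for all $J$ at once. The hardest-input principle holds exactly when $J=o(\log(1/\eps))$. Beyond this threshold it fails even if all the other inputs are scalars. The number of outputs plays no role. Theorem~\ref{thm:kernel} gives a stable kernel estimator that uses random training data of the size of the upper bound.

\item \textbf{Independent inputs and the limits of fixed kernels.}
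Theorem~\ref{thm:junta} shows that a bounded analytic functional of independent random inputs is close to a function of $\eps^{-O(1)}$ of them. Theorem~\ref{thm:ms} deduces that the sample size then grows only logarithmically in $J$. It also shows that this gain is impossible with a fixed kernel, and impossible for general dependent inputs.
\end{enumerate}

\subsection{Related Works}

\paragraph{Multi-input operator learning}
Weihs and Schaeffer \cite{WS} show that multiple operator learning has the same type of approximation complexity as single operator learning on Lipschitz and differentiable classes. Yang et al.\ \cite{YZZLL} prove generalization bounds for multi-input networks in terms of the dimensions and regularities of the inputs. The method of \cite{WLSS} extends that of Batlle et al.\ \cite{BDHO}, for which Kempf \cite{Kempf} derives budget allocation rules from sampling inequalities. As far as we know, matching sample complexity bounds for a growing number of input functions were not available.

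\paragraph{Holomorphic operators}
Cohen and DeVore \cite{CD} proved that holomorphic maps lose at most one power in the decay of Kolmogorov widths. Li and Zhang \cite{LZ} removed this loss, up to an arbitrarily small power. The leading term $L/a$ for fixed $J$ is the sampling counterpart of their theorem. Optimal mean-square rates under summability conditions are due to Adcock, Dexter and Moraga \cite{ADM}. See \cite{HWZ} for noisy data and \cite{AHRS} for kernel estimators. These results concern a fixed input space. To let $J$ grow, we need estimates whose constants do not depend on that space.

\paragraph{Tractability and low-degree learning}
Counting products of singular values is standard for linear tensor product problems \cite{NW}. Vyb\'iral \cite{Vyb} obtained quasi-polynomial upper bounds for certain smooth functions of many scalar variables from Taylor's formula. Our counting principle combines Babenko's multiplier \cite{Bab} with the classical summation of power series by conformal mapping.

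On the uniform Boolean cube, Dinur et al.\ \cite{DFKO} showed that bounded low-degree functions are close to functions of few variables. Learning such functions from logarithmically many samples is due to Eskenazis and Ivanisvili \cite{EI}; see also \cite{EIS}. Theorem~\ref{thm:junta} carries this phenomenon to function-valued inputs with arbitrary laws. Those laws need not satisfy any hypercontractive inequality.

\paragraph{Organization of the paper}
Section~\ref{sec:back} defines the complexities and records three tools. Section~\ref{sec:main} states the assumptions and results. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:back}

\subsection{General Notation}

Throughout, $0<\eps<1$, $L=\log(1/\eps)$, $s_+=\max\{s,0\}$, and $\ii$ is the imaginary unit. Multi-indices $\alpha=(\alpha_\iota)$ have finitely many nonzero entries. We write $|\alpha|=\sum_\iota\alpha_\iota$ and $z^\alpha=\prod_\iota z_\iota^{\alpha_\iota}$, and call $\alpha$ \emph{square-free} if its entries are $0$ or $1$.

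Let $\theta=(\theta_\iota)$ be a countable family in $(0,1)$ with only finitely many entries above any positive number. Define
\[
\Lambda(\eps;\theta)=\{\alpha:\theta^\alpha\ge\eps\},\qquad n(\eps;\theta)=|\Lambda(\eps;\theta)|.
\]
This set is finite and downward closed. For every $q>0$,
\begin{equation}\label{eq:rankin}
n(\eps;\theta)\le\sum_\alpha(\theta^\alpha/\eps)^q=\eps^{-q}\prod_\iota(1-\theta_\iota^q)^{-1}.
\end{equation}

\subsection{Recovery from Point Evaluations}

Consider a class of maps $G$ on a set $K$. An \emph{algorithm with $N$ samples} evaluates $G$ at no more than $N$ points of $K$ and returns a map $\widehat G$. Each point may depend on the earlier values. A randomized algorithm also depends, measurably, on an independent seed. An algorithm is \emph{linear} if
\[
\widehat G=\sum_{t=1}^NG(x^t)\psi_t,
\]
where the points $x^t$ and real functions $\psi_t$ may be random but do not depend on $G$. Interpolation and ridge regression with a fixed scalar kernel, on a design chosen independently of $G$, are linear.

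Let $\Nunif(\eps)$ be the least $N$ for which some deterministic algorithm achieves $\sup_K\|G-\widehat G\|\le\eps$ on the whole class. Mean-square complexities are defined in Section~\ref{sec:ms}. Their lower bounds use the following variant of Heinrich's Gaussian argument \cite{Hei}.

\begin{lemma}[Recovery of a random vector]\label{lem:vector}
There is an absolute constant $c_0>0$ with the following property. Let $g$ be uniform on $[-1,1]^D$. If $\widehat g$ is computed by a randomized algorithm from at most $D/2$ adaptively chosen real linear measurements of $g$, then $\mathbb P(\|\widehat g-g\|_2\le c_0\sqrt D)\le1/4$.
\end{lemma}

\subsection{Polynomials and Holomorphic Functions}

The first part of the next lemma is a multivariate form of Babenko's approximation method \cite{Bab}. The second is the corresponding Bernstein inequality.

\begin{lemma}[Truncation and rescaling]\label{lem:poisson}\leavevmode
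\begin{enumerate}
\item[(a)] Let $h(w)=\sum_\beta h_\beta w^\beta$ be a Banach-valued holomorphic function on the open unit polydisc of $\C^d$, with $\|h\|\le1$. For $\vartheta\in(0,1)^d$ and $f_\eps(s)=(s-\eps^2/s)_+$,
\[
\Big\|h(\vartheta)-\sum_\beta f_\eps(\vartheta^\beta)h_\beta\Big\|\le\eps.
\]
\item[(b)] Let $P$ be a polynomial and let $t_\iota>0$. If $t^\alpha\ge\sigma>0$ for every monomial $z^\alpha$ of $P$, then
\[
|P(u)|\le\sigma^{-1}\max\{|P(z)|:|z_\iota|=t_\iota|u_\iota|\text{ for all }\iota\}.
\]
\end{enumerate}
\end{lemma}

We also use a standard consequence of Bonami's inequality \cite[Chapter 9]{OD}. If $R$ is a real polynomial of degree at most $k$ and $\xi$ is a vector of independent uniform signs, then
\begin{equation}\label{eq:bonami}
(\E R(\xi)^2)^{1/2}\le3^k\,\E|R(\xi)|.
\end{equation}

\section{Main Results}\label{sec:main}

We begin with a bound for arbitrary inputs and evaluate it for Sobolev inputs. We then turn to kernel learning and to the mean-square error.

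\subsection{Assumptions}

\begin{description}
\item[S.1] Let $J\in\mathbb N\cup\{\infty\}$ and $p\in[1,\infty]$. For each input $j$, a real Hilbert space $\cH_j$ is compactly and densely embedded in a real Hilbert space $X_j$. The singular values of the embedding are $1\ge\gamma_{j,1}\ge\gamma_{j,2}\ge\cdots>0$, and this list may be finite. In the singular basis,
\[
\|x_j\|_{X_j}^2=\sum_i|x_{j,i}|^2,\qquad\|x_j\|_{\cH_j}^2=\sum_i|x_{j,i}|^2/\gamma_{j,i}^2.
\]
The spaces $X$ and $\cH$ are the $\ell^p$-sums of the $X_j$ and of the $\cH_j$. The input set $K$ is the closed unit ball of $\cH$. If $J=\infty$, we require $\gamma_{j,1}\to0$.

\item[S.2] We have $1\le J_*\le J<\infty$. For some $0<a<a'$ and $\kappa\ge1$,
\begin{align*}
\kappa^{-1}i^{-a}\le\gamma_{j,i}\le\kappa i^{-a}\quad\text{for all }i\ge1&\qquad\text{if }j\le J_*,\\
\gamma_{j,1}\ge\kappa^{-1}\quad\text{and}\quad\gamma_{j,i}\le\kappa i^{-a'}&\qquad\text{if }j>J_*.
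\end{align*}
\end{description}

We index coordinates by $\iota=(j,i)$. The same formulas define norms for complex coordinates. We denote the closed complex unit balls of $X$ and $\cH$ by $B_\C$ and $K_\C$.

\begin{description}
\item[O.1] Let $0<\delta\le1$, and let $\cO$ be the set of complex $z$ with $\operatorname{dist}_X(z,K)<\delta$. Let $Y\ne\{0\}$ be a complex Banach space. The target belongs to the class $\cA(Y)$ of holomorphic maps $G:\cO\to Y$ with $\sup_\cO\|G\|_Y\le1$.
\end{description}

We write $\cA_\R$ for the members of $\cA(\C)$ that are real on $K$. Note that $\cO\subset2B_\C$. The space $Y$ may be a product of any number of complexified output spaces, with the maximum norm or any other norm. Under S.2, the positive constants $c,C,\eps_0$ depend only on $a,a',\kappa,\delta$.

\begin{remark}[Sobolev inputs]
For $\cH_j=\mathrm H^{s_j}(\Omega_j)$ and $X_j=\mathrm H^{t_j}(\Omega_j)$ on a bounded Lipschitz domain in $\R^{n_j}$, one has $\gamma_{j,i}\asymp i^{-(s_j-t_j)/n_j}$. Thus $a=\min_j(s_j-t_j)/n_j$. Balls of any fixed radius reduce to S.1 by rescaling, which changes $\delta$. The choice $p=2$ is the product norm of \cite{WLSS}. For $p=\infty$, each input ranges freely over its own ball.

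As an example, take the Dirichlet problem $-\nabla\cdot((3+\sum_j\mathbf 1_{\Omega_j}x_j)\nabla u)=f$ on a bounded domain divided into $J$ subdomains, with $\|x_j\|_{\mathrm L^\infty}\le\|x_j\|_{X_j}$. On $\cO$, the real part of the coefficient is at least one. By the Lax--Milgram theorem, the solution map into $\mathrm H^1_0$ satisfies O.1 after a normalization independent of $J$.
\end{remark}

\subsection{General Counting Principle}\label{sec:general}

Let $\varphi$ map the unit disc conformally onto $\{s\in\C:\operatorname{dist}(s,[-1,1])<\delta/2\}$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry, $\varphi$ has real Taylor coefficients and $\varphi(\rho)=1$ for some $\rho\in(0,1)$. This number depends only on $\delta$. From now on,
\[
\theta_\iota=\min\{\rho,\,2\gamma_\iota/\delta\},\qquad\Lambda=\Lambda(\eps;\theta).
\]
The Taylor series of $G$ at the origin may diverge on $K$. It can nevertheless be summed, with an error bound that does not involve the dimension.

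\begin{proposition}[Dimension-free polynomial approximation]\label{prop:approx}
Assume S.1 and O.1. There are $\eps'<\eps$ and real numbers $(m_\alpha)_{\alpha\in\Lambda}$ such that, for every $G\in\cA(Y)$, the polynomial
\[
P_G(x)=\sum_{\alpha\in\Lambda}m_\alpha\frac{\partial^\alpha G(0)}{\alpha!}x^\alpha
\]
satisfies $\|G-P_G\|_Y\le\eps'$ on $K\cup\frac\delta4K_\C$.
\end{proposition}

\begin{theorem}[Counting principle]\label{thm:count}
Assume S.1 and O.1. For $\cA(Y)$ and for $\cA_\R$, and every $0<\eps<1$,
\[
\frac{n(\eps;\gamma/5)}{1+L}\le\Nunif(\eps)\le n(\eps;\theta).
\]
The upper bound is achieved by a linear algorithm.
\end{theorem}

\begin{corollary}[Exponent for arbitrary inputs]\label{cor:exponent}
Under S.1 and O.1,
\[
\limsup_{\eps\to0}\frac{\log\Nunif(\eps)}{\log(1/\eps)}=\inf\Big\{q>0:\sum_{j,i}\gamma_{j,i}^q<\infty\Big\}.
\]
\end{corollary}

For instance, take infinitely many inputs with amplitudes $r_j$, so that $\gamma_{j,i}=r_ji^{-a}$. They have the exponent of a single input if and only if $\sum_jr_j^q<\infty$ for every $q>1/a$.

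\subsection{Learning Multi-Input, Multi-Output Operators}\label{sec:multi}

We now consider $J$ inputs of comparable amplitude. Put
\[
\Xi=L\log\Big(1+\sqrt{J_*/L}+J/L\Big).
\]
With absolute constants,
\begin{equation}\label{eq:Xi}
\Xi\asymp\sqrt{J_*L}+J\quad\text{if }J\le L,\qquad\Xi\asymp L\big(1+\log(J/L)\big)\quad\text{if }J>L.
\end{equation}

\begin{theorem}[The cost of additional inputs]\label{thm:law}
Assume S.1, S.2 and O.1. For all $\eps\le\eps_0$,
\[
\frac La+c\,\Xi\le\log\Nunif(\eps)\le\log n(\eps;\theta)\le\frac La+C\,\Xi.
\]
In particular, if $J$ and $J_*$ vary with $\eps$, then $\Nunif(\eps)=\eps^{-1/a+o(1)}$ as $\eps\to0$ if and only if $J=o(\log(1/\eps))$.
\end{theorem}

\begin{remark}[Hard and easy inputs]
One input needs $\eps^{-1/a}e^{\Theta(\sqrt L)}$ samples. For $J\le L$, the hardest inputs together contribute the factor $e^{\Theta(\sqrt{J_*L})}$, and the total number of inputs contributes $e^{\Theta(J)}$. The exponential growth in $J$ stops at $J\asymp L$. From there on, the growth is polynomial of degree $\Theta(L)$.
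\end{remark}

The algorithm of Theorem~\ref{thm:count} uses exact values at points close to the origin, and it is not numerically stable. A stable alternative is available if the error is measured at a random test input. Define the kernel
\[
\Gamma(x,x')=\sum_{\alpha\in\Lambda}x^\alpha(x')^\alpha,
\]
which is a truncation of the product kernel $\prod_j\prod_i(1-x_{j,i}x'_{j,i})^{-1}$. Given training inputs $\mathbf x$ and outputs $\mathbf y$, let
\[
\widehat G(x)=\Gamma(x,\mathbf x)\,\Gamma(\mathbf x,\mathbf x)^\dagger\,\mathbf y,
\]
where $\dagger$ denotes the pseudoinverse. This is the limit of kernel ridge regression as the ridge tends to zero.

\begin{theorem}[Kernel learning from random data]\label{thm:kernel}
Assume S.1 and O.1, with $Y$ a separable Hilbert space. Let $(x^t,y^t)$, $0\le t\le N$, be i.i.d.\ with any law on $K\times Y$ such that $\E\|y^0-G(x^0)\|^2\le\eta^2$. Train $\widehat G$ on the pairs $1,\dots,N$. Then there is an event $\mathcal E$ with
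\[
\mathbb P(\mathcal E)\ge1-\frac{2n(\eps;\theta)}{N+1},\qquad\Big(\E\big[\|y^0-\widehat G(x^0)\|^2\mathbf 1_{\mathcal E}\big]\Big)^{1/2}\le2(\eps+\eta).
\]
\end{theorem}

\begin{remark}[Samples and sensors]
Let $E_j$ be a sensor map on $\cH_j$ and $D_j$ its minimum-norm decoder, as in \cite{WLSS}. Each $D_jE_j$ is an orthogonal projection in $\cH_j$, so the componentwise map $DE$ sends $K$ into $K$. By Cauchy's estimate, $G$ is $\delta^{-1}$-Lipschitz on $K$. For i.i.d.\ inputs $u^t\in K$, the theorem therefore applies to $x^t=DEu^t$ and $y^t=G(u^t)$, with
\[
\eta=\delta^{-1}\sup_j\|\mathrm{Id}-D_jE_j\|_{\cH_j\to X_j}.
\]
No fill distance of the training set and no separate data-consistency term appear. The sensor error obeys the hardest-input principle for every $J$, although the sample size does not.
\end{remark}

\subsection{Learning with Independent Inputs}\label{sec:ms}

In this section $p=\infty$, so $K$ is a product of $J$ balls. A \emph{product measure} is a Borel probability measure $\mu_1\otimes\cdots\otimes\mu_J$ on $K$. The coordinates within one input may have any joint law. For $T\subset\{1,\dots,J\}$, let $V_T$ be the real span of the monomials $x^\alpha$, $\alpha\in\Lambda$, that involve only inputs in $T$.

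\begin{theorem}[Few inputs matter]\label{thm:junta}
Assume S.1, S.2 and O.1 with $p=\infty$, and let $\eps\le1/2$. For every $G\in\cA_\R$ and every product measure $\mu$, there are a set $T$ and a polynomial $P_T\in V_T$ such that
\[
|T|\le\eps^{-C},\qquad\sup_K|P_T|\le2,\qquad\|G-P_T\|_{\mathrm L^2(\mu)}\le2\eps.
\]
\end{theorem}

For a probability measure $\mu$ on $K$, consider the least $N$ for which a randomized algorithm, which may know $\mu$, achieves
\[
\sup_{G\in\cA_\R}\E\|G-\widehat G\|_{\mathrm L^2(\mu)}^2\le\eps^2.
\]
Let $\Ndep(\eps)$ be the supremum of this number over all $\mu$, and $\Nind(\eps)$ its supremum over product measures. Define $\Nlin(\eps)$ like $\Nind(\eps)$, but allow only linear algorithms.

\begin{theorem}[Mean-square sample complexity]\label{thm:ms}
Assume S.1, S.2 and O.1 with $p=\infty$, and let $\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] If $J\le1/\eps$, then each $N\in\{\Nind(\eps),\Ndep(\eps),\Nlin(\eps)\}$ satisfies
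\[
\frac La+c\,\Xi-C\sqrt L\le\log N\le\frac La+C\,\Xi.
\]
\item[(b)] If $J>1/\eps$, then $\Ndep(\eps)$ and $\Nlin(\eps)$ lie between $J^{cL}$ and $J^{CL}$, whereas
\[
e^{cL^2}\le\Nind(\eps)\le e^{CL^2}+\eps^{-C}\log J.
\]
The last bound is achieved from i.i.d.\ samples of $\mu$, without knowledge of $\mu$.
\end{enumerate}
In particular, each of the three complexities is $\eps^{-1/a+o(1)}$ if and only if $J=o(\log(1/\eps))$.
\end{theorem}

\begin{remark}[Multiple outputs]
Let $G=(G_\omega)$ be a measurable family in $\cA_\R$, where $\omega$ labels an output field and a point of its domain. The algorithms behind the upper bounds choose their training inputs independently of $G$. They can therefore be run for all $\omega$ on the same samples. By Fubini's theorem, the same bounds hold for the squared error averaged over $\omega$ with any probability measure. The relevant set $T$ may vary with $\omega$.
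\end{remark}

\begin{remark}[The logarithm is needed for i.i.d.\ data]
Let the coordinates $x_{j,1}$ be independent uniform signs times $1/\kappa$. The $J$ targets $x_{j,1}/2$ are at mutual distance $1/(\sqrt2\kappa)$. Given the training inputs and the seed, they produce at most $2^N$ label vectors. Hence at most $2^N$ of them are recovered within $1/(3\kappa)$, and small mean-square error forces $N\ge\log_2(J/2)$.
\end{remark}

\section{Conclusion}

For analytic operators, the hardest input determines the exponent of the sample complexity exactly when the number of inputs is $o(\log(1/\eps))$. Additional outputs require no additional samples. Up to $1/\eps$ inputs, linear methods obey the same law as arbitrary adaptive methods. With far more inputs, and under independence, selecting inputs from the data replaces a polynomial dependence on $J$ by a logarithmic one.

Three questions remain open. We have not determined the sharp constant in front of $\Xi$. The selection procedure of Theorem~\ref{thm:ms}(b) is an exhaustive search, and we do not know its best possible running time. Finally, the logarithmic dependence on $J$ may persist under weak dependence between the inputs, although it fails under arbitrary dependence.

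\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the Background Results}

\begin{proof}[Proof of Lemma~\ref{lem:vector}]
Fix the seed, and first let $g$ be standard Gaussian. By Gram--Schmidt, we may take the successive measurement vectors to be orthonormal. By induction, conditionally on the measured values, the component of $g$ orthogonal to these vectors is standard Gaussian in some dimension $D'\ge D/2$. The unit ball of $\R^{D'}$ has volume at most $(2\pi e/D')^{D'/2}$. Hence, if $2ec_0^2<1$, this component lies in a given ball of radius $c_0\sqrt D$ with probability at most
\[
(ec_0^2D/D')^{D'/2}\le(2ec_0^2)^{D/4}.
\]
The uniform density on $[-1,1]^D$ is at most $3^D$ times the Gaussian density. It suffices to choose $c_0$ with $3(2ec_0^2)^{1/4}\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
The probability measure $\nu(ds)=ds/(\pi(1+s^2))$ has Fourier transform $e^{-|\cdot|}$. So, for $r>0$,
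\[
\int r^{\ii s}\,\nu(ds)=\min\{r,1/r\}.
\]
For (a), replace $h(w)$ by $h(\lambda w)$ and let $\lambda\uparrow1$ at the end. We may then assume that $\sum_\beta\|h_\beta\|<\infty$. Since $r-f_\eps(r)=\eps\min\{r/\eps,\eps/r\}$, termwise integration gives
\[
h(\vartheta)-\sum_\beta f_\eps(\vartheta^\beta)h_\beta=\eps\int h(\vartheta^{\ii s})\,\eps^{-\ii s}\,\nu(ds),
\]
with powers taken coordinatewise. The right side has norm at most $\eps$. Part (b) follows from
\[
P(u)=\sigma^{-1}\int P(t^{1+\ii s}u)\,\sigma^{-\ii s}\,\nu(ds),
\]
which holds for each monomial because $t^\alpha/\sigma\ge1$.
\end{proof}

\subsection{Proofs of the Main Results}

We repeatedly use that the norms of $X$ and $\cH$ are nondecreasing functions of the moduli of the coordinates, and that $\|x\|_X\le\|x\|_\cH$.

\subsubsection{Proofs for the General Counting Principle}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
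Only finitely many numbers $\theta^\alpha$ exceed $\eps/2$, so $\Lambda=\{\alpha:\theta^\alpha>\eps'\}$ for some $\eps'\in(0,\eps)$. Call a coordinate \emph{low} if $\theta_\iota=\rho$ and \emph{high} otherwise. High coordinates have $\theta_\iota=2\gamma_\iota/\delta$.

By continuity, it suffices to treat a finitely supported $x\in K\cup\frac\delta4K_\C$. Introduce one variable $w_0$ for all low coordinates together, and one variable $w_\iota$ for each high coordinate in the support of $x$. For $w$ in the open unit polydisc, define
\[
x(w)_\iota=\begin{cases}\varphi(w_0)\,x_\iota,&\iota\text{ low},\\ w_\iota x_\iota/\theta_\iota,&\iota\text{ high}.\end{cases}
\]
The high part of $x(w)$ has $X$-norm at most $\frac\delta2\|x\|_\cH$. If $x\in K$, then $sx_{\rm low}\in K$ for $s\in[-1,1]$, so the low part of $x(w)$ is at distance less than $\delta/2$ from $K$. If $x\in\frac\delta4K_\C$, the low part has norm at most $\frac32\cdot\frac\delta4$. In both cases $x(w)\in\cO$.

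Thus $h(w)=G(x(w))$ is holomorphic and bounded by one. At $\vartheta=(\rho,(\theta_\iota))$ it takes the value $G(x)$. Split $\alpha=\alpha'+\alpha''$ into its low and high parts, and put $g_\alpha=\partial^\alpha G(0)/\alpha!$. Since $\varphi(0)=0$, we can write $\varphi(w_0)^r=\sum_{b\ge r}\varphi_{r,b}w_0^b$. Near the origin,
\[
h(w)=\sum_\alpha g_\alpha x^\alpha\theta^{-\alpha''}\sum_{b\ge|\alpha'|}\varphi_{|\alpha'|,b}\,w_0^b\,w^{\alpha''}.
\]
Lemma~\ref{lem:poisson}(a), applied with $\eps'$, gives $\|G(x)-\sum_\alpha m_\alpha g_\alpha x^\alpha\|\le\eps'$, where
\[
m_\alpha=\theta^{-\alpha''}\sum_{b\ge|\alpha'|}\varphi_{|\alpha'|,b}\,f_{\eps'}(\rho^b\theta^{\alpha''}).
\]
This is a finite real sum that does not depend on $x$ or $G$. If $\alpha\notin\Lambda$, then $\rho^b\theta^{\alpha''}\le\theta^\alpha\le\eps'$ in every term, so $m_\alpha=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
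\emph{Upper bound.} For small $t>0$, the points with coordinate vectors $t\alpha$, $\alpha\in\Lambda$, lie in $K$. Since $\Lambda$ is downward closed, the values of $G$ at these $|\Lambda|$ points determine the forward difference quotients $t^{-|\alpha|}\Delta_t^\alpha G(0)$ for all $\alpha\in\Lambda$. By Cauchy's estimates, these converge to $\partial^\alpha G(0)$ as $t\to0$, uniformly over $\cA(Y)$. Substitute them into $P_G$. Since $|x^\alpha|\le1$ on $K$ and $\eps'<\eps$, the resulting linear algorithm has error at most $\eps$ when $t$ is small enough.

\emph{Lower bound.} We prove that
\begin{equation}\label{eq:lower}
\Nunif(\eps)\ge|A|\quad\text{whenever all elements of }A\subset\Lambda(\eps;\gamma/5)\text{ have the same degree }k.
\end{equation}
This suffices, because the degrees in $\Lambda(\eps;\gamma/5)$ are at most $L$.

Let $P\ne0$ be a real linear combination of the monomials in $A$. We first pass from real to complex points, as in \cite{Vis}. If $z\in K_\C$, then $(e^{\ii s}z+e^{-\ii s}\bar z)/2\in K$ for real $s$. The coefficient of $e^{\ii ks}$ in the value of $P$ at this point is $2^{-k}P(z)$. Hence $\sup_{K_\C}|P|\le2^k\sup_K|P|$. Now use $\cO\subset2B_\C$, and then Lemma~\ref{lem:poisson}(b) with $t=\gamma$ and $\sigma=5^k\eps$:
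\[
\sup_\cO|P|\le2^k\sup_{B_\C}|P|\le\frac{2^k}{5^k\eps}\sup_{K_\C}|P|\le\Big(\frac45\Big)^k\eps^{-1}\sup_K|P|.
\]
So $\sup_K|P|>\eps\sup_\cO|P|$ if $k\ge1$. The same is trivially true if $k=0$.

Run an algorithm with fewer than $|A|$ samples on the zero map. Some $P$ as above vanishes at all the points it queries, and we normalize $\sup_\cO|P|=1$. For a unit vector $y\in Y$, the algorithm returns the same answer for $Py$ and $-Py$. Its error on one of them is at least $\sup_K|P|>\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
If $\sum_\iota\gamma_\iota^q<\infty$, the product in \eqref{eq:rankin} converges, so $\Nunif(\eps)=O(\eps^{-q})$. Conversely, suppose that $\Nunif(\eps)=O(\eps^{-q})$. Then \eqref{eq:lower} with $k=1$ gives $|\{\iota:\gamma_\iota\ge5\eps\}|=O(\eps^{-q})$. Hence $\sum_\iota\gamma_\iota^{q'}<\infty$ for all $q'>q$.
\end{proof}

\subsubsection{Proofs for Learning Multi-Input, Multi-Output Operators}

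The following family of monomials serves for both the uniform and the mean-square lower bounds.

\begin{lemma}[A large family of monomials]\label{lem:family}
Assume S.1 and S.2, and let $\eps\le\eps_0$. There is a set $A\subset\Lambda(\eps;\gamma/5)$ of square-free multi-indices of one degree $k\in[1,L]$, supported on a set of $d\le Je^{C\sqrt L}$ coordinates, such that
\[
\log|A|\ge L/a+c\,\Xi.
\]
If $p=\infty$, there are also numbers $r_\iota>0$ on these coordinates such that every vector $(\pm r_\iota)$, extended by zero, lies in $K$, and
\begin{equation}\label{eq:variance}
\sum_{\alpha\in A}|z^\alpha/r^\alpha|^2\le|A|\,\eps^{-2}\qquad\text{for all }z\in2B_\C.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: parameters.} We choose $\tau>0$ small in terms of $a$ and $\kappa$, and then take $L$ large. Put
\begin{gather*}
J_1=\min\{\lceil J_*/2\rceil,\lfloor L\rfloor\},\qquad J_2=J-J_1\ge(J-1)/2,\\
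k_1=2\lceil\tau\sqrt{J_1L}\rceil,\qquad k_2=\lfloor\tau\min\{J_2,L\}\rfloor,\qquad k=k_1+k_2.
\end{gather*}
Then $2\tau\sqrt L\le k_1\le3\tau\sqrt{J_1L}$ and $k\le4\tau L$. Let $C_0=5\kappa2^a$. Let $\ell$ be the largest integer for which $W=2\ell k_1$ satisfies
\begin{equation}\label{eq:budget}
C_0^k\,2^{aW}\le1/\eps.
\end{equation}
For small $\tau$, we have $k\log C_0\le L/2$ and $\ell\ge1$. It follows that
\begin{equation}\label{eq:ell}
\frac L{6ak_1}\le\ell\le\frac L{ak_1},\qquad W\log2\ge\frac{L-k\log C_0}a-2k_1\log2.
\end{equation}
Consequently, for small $\tau$ and large $L$,
\begin{equation}\label{eq:room}
J_12^\ell\ge J_1\ell\ge\frac{k_1}{54a\tau^2}\ge2k_1,\qquad\ell k_1+1\le2^{k_1}.
\end{equation}

\emph{Step 2: the family.} For $j\le J_1$, say that $(j,i)$ has \emph{level} $l$ if $2^l\le i<2^{l+1}$. Such a coordinate has $\gamma_{j,i}\ge\kappa^{-1}2^{-a(l+1)}$. We use the $b=2\ell+1$ levels $\ell,\dots,3\ell$.

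Let $A_1$ consist of the sets of $k_1$ such coordinates whose levels add up to $W$. Let $A_2$ consist of the sets of $k_2$ coordinates $(j,1)$ with $j>J_1$. Identify sets with square-free multi-indices, and let $A$ consist of the unions of a set in $A_1$ and a set in $A_2$. By \eqref{eq:budget}, every $\alpha\in A$ satisfies
\[
\gamma^\alpha\ge(\kappa2^a)^{-k}2^{-aW}\ge5^k\eps.
\]
The number of coordinates is at most $J_12^{3\ell+1}+J_2\le Je^{C\sqrt L}$.

\emph{Step 3: counting.} For $s\in\mathbb Z$, let $N_s$ be the number of sequences in $\{-\ell,\dots,\ell\}^{k_1/2}$ with sum $s$. At most $\ell k_1+1$ sums occur. By symmetry, Cauchy--Schwarz and \eqref{eq:room}, the number of level sequences of length $k_1$ with sum $W$ is
\[
\sum_sN_sN_{-s}=\sum_sN_s^2\ge\frac{b^{k_1}}{\ell k_1+1}\ge(b/2)^{k_1}.
\]
Level $l$ contains $J_12^l\ge2k_1$ coordinates. So each level sequence is realized by at least $(J_1/2)^{k_1}2^W$ ordered tuples of distinct coordinates. Thus
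\begin{equation}\label{eq:A1}
|A_1|\ge\frac{(bJ_1/4)^{k_1}\,2^W}{k_1!}.
\end{equation}
Also $|A_2|\ge(J_2/k_2)^{k_2}$, where terms with $k_2=0$ are omitted here and below. With \eqref{eq:ell}, we obtain
\[
\log|A|\ge\frac La+k_1\log\frac{J_1L}{k_1^2}+k_2\log\frac{J_2}{k_2}-C_1k,
\]
where $C_1$ depends on $a$ and $\kappa$ but not on $\tau$. The first logarithm is at least $\log(1/(9\tau^2))$. The second is at least $\log(1/\tau)+(\log(J_2/L))_+$. For small $\tau$, therefore,
\[
\log|A|\ge\frac La+k_1+k_2\big(1+(\log(J_2/L))_+\big).
\]
If $J\le L$, then $k_1+k_2\ge c(\sqrt{J_*L}+J)$. If $J>L$, then $J_2\ge J/3$ and $k_2\ge cL$. In both cases \eqref{eq:Xi} gives $\log|A|\ge L/a+c\,\Xi$.

\emph{Step 4: amplitudes.} Let $p=\infty$. Put $r_\iota^2=\gamma_\iota^2/(b2^l)$ on coordinates of level $l$, and $r_{j,1}=\gamma_{j,1}$ for $j>J_1$. Each input of $(\pm r_\iota)$ then has $\cH_j$-norm one.

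Let $z\in2B_\C$. On level $l$ we have $r_\iota^{-2}\le b\kappa^24^a2^{(2a+1)l}$. Moreover $\sum_{j\le J_1}\|z_j\|_{X_j}^2\le4J_1$. Using \eqref{eq:A1},
\[
\sum_{\alpha\in A_1}|z^\alpha/r^\alpha|^2\le(b\kappa^24^a)^{k_1}2^{(2a+1)W}\frac{(4J_1)^{k_1}}{k_1!}\le(16\kappa^24^a)^{k_1}4^{aW}|A_1|.
\]
The corresponding sum over $A_2$ is at most $(2\kappa)^{2k_2}|A_2|$. The product of the two sums is at most $C_0^{2k}4^{aW}|A|$, and \eqref{eq:budget} gives \eqref{eq:variance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The lower bound follows from Lemma~\ref{lem:family} and \eqref{eq:lower}. For the upper bound, let $q\ge1/a$. Since $\theta_\iota^q\le\rho^{1/a}<1$, \eqref{eq:rankin} gives
\[
\log n(\eps;\theta)\le qL+C\sum_\iota\theta_\iota^q.
\]
For $q=1/a+s$ with $0<s\le1$, Assumption S.2 gives
\[
\sum_\iota\theta_\iota^q\le CJ_*\sum_ii^{-1-as}+CJ\sum_ii^{-a'/a}\le C(J_*/s+J).
\]
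If $J\le L$, the choice $s=\sqrt{J_*/L}$ yields $\log n(\eps;\theta)\le L/a+C(\sqrt{J_*L}+J)$.

For $q=1/a+1+s$ with $s\ge0$, the bound $\theta_\iota\le\rho$ gives
\begin{equation}\label{eq:oneinput}
\sum_i\theta_{j,i}^q\le C\rho^s\qquad\text{for every }j.
\end{equation}
If $J>L$, the choice $\rho^s=L/J$ yields $\log n(\eps;\theta)\le CL(1+\log(J/L))$. Theorem~\ref{thm:count} and \eqref{eq:Xi} complete the bounds. Finally, since $J_*\le J$, we have $\Xi/L\to0$ if and only if $J/L\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
We use the classical leave-one-out identity for least squares; compare \cite{FW}. The estimator $\widehat G$ is a least-squares fit by $Y$-valued polynomials with monomials in $\Lambda$. Let $H$ be the orthogonal projection of $\R^{N+1}$ onto the span of the vectors $((x^t)^\alpha)_{t=0}^N$, $\alpha\in\Lambda$. Write $y=(y^0,\dots,y^N)$ and $e=y-Hy$.

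If $y^0$ is replaced by $\widehat G(x^0)$, then $\widehat G$ is a least-squares fit to all $N+1$ pairs. Hence $\widehat G(x^0)=(Hy)_0+H_{00}(\widehat G(x^0)-y^0)$, that is,
\[
(1-H_{00})\big(y^0-\widehat G(x^0)\big)=e_0.
\]
By exchangeability and comparison with $P_G$,
\[
\E\|e_0\|^2=\frac1{N+1}\E\sum_t\|e_t\|^2\le\E\|y^0-P_G(x^0)\|^2\le(\eps+\eta)^2.
\]
Likewise, $\E H_{00}=\E\operatorname{tr}H/(N+1)\le|\Lambda|/(N+1)$. Take $\mathcal E=\{H_{00}\le1/2\}$ and apply Markov's inequality.
\end{proof}

\subsubsection{Proofs for Learning with Independent Inputs}

\begin{proof}[Proof of Theorem~\ref{thm:junta}]
The idea is to treat every monomial of a single input as a new variable. The resulting polynomial stays bounded when these variables move independently. We can then replace them by random signs, whatever the law of the inputs.

Let $P=P_G=\sum_{\alpha\in\Lambda}c_\alpha x^\alpha$. Its coefficients are real, and $|P|\le2$ on $K\cup\frac\delta4K_\C$. Its degree is at most $k=\lfloor L/\log(1/\rho)\rfloor$. Write $\alpha_j$ for the part of $\alpha$ in input $j$, and $S(\alpha)=\{j:\alpha_j\ne0\}$. By \eqref{eq:oneinput}, there is a constant $q$ such that
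\begin{equation}\label{eq:half}
\sum_{\beta\ne0}\theta_j^{q\beta}\le\frac12\qquad\text{for every }j,
\end{equation}
where $\theta_j=(\theta_{j,i})_i$ and $\beta$ ranges over the multi-indices of input $j$.

\emph{Step 1: lifting.} Introduce a variable $u_{j,\beta}$ for every nonzero $\beta$ that occurs as $\alpha_j$ with $\alpha\in\Lambda$, and set
\[
Q(u)=\sum_{\alpha\in\Lambda}c_\alpha\prod_{j\in S(\alpha)}u_{j,\alpha_j}.
\]
The polydisc with radii $t_{j,i}=\delta\gamma_{j,i}/(8i)$ lies in $\frac\delta4K_\C$. We have $\gamma_\iota\ge\delta\theta_\iota/2$, $1/i\ge(\gamma_{j,i}/\kappa)^{1/a}$ and $\theta_\iota\le\rho<1$. Therefore $t_\iota\ge\theta_\iota^{q_1}$ for a constant $q_1$.

Suppose that $|u_{j,\beta}|\le\theta_j^{(q+q_1)\beta}$ for all $j,\beta$. On the unit torus in the finitely many relevant coordinates of input $j$, define
\[
w_j(\zeta)=1+2\operatorname{Re}\sum_\beta u_{j,\beta}\,t_j^{-\beta}\,\bar\zeta^\beta.
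\]
By \eqref{eq:half}, this is a probability density with respect to normalized Haar measure. It satisfies $\int(t_j\zeta)^\beta w_j(\zeta)\,d\zeta=u_{j,\beta}$. Hence $Q(u)$ is the average of $P(t\zeta)$ with density $\prod_jw_j$, and $|Q(u)|\le2$.

Put $q_2=q+q_1+\log3/\log(1/\rho)$, so that $3\theta_j^{q_2\beta}\le\theta_j^{(q+q_1)\beta}$ for $\beta\ne0$. Apply Lemma~\ref{lem:poisson}(b) to $Q$, with factors $\theta_j^{q_2\beta}$ and $\sigma=\eps^{q_2}$. This gives
\[
|Q(u)|\le M:=2\eps^{-q_2}\qquad\text{whenever all }|u_{j,\beta}|\le3.
\]

\emph{Step 2: centering.} Let $u^0_{j,\beta}=\E x_j^\beta\in[-1,1]$. Since $\Lambda$ is downward closed, we may expand
\[
R(v):=Q(u^0+v)=\sum_{\alpha\in\Lambda}b_\alpha\prod_{j\in S(\alpha)}v_{j,\alpha_j}.
\]
The coefficients are real, and $|R|\le M$ on the polydisc of radius two. Substituting $v_{j,\beta}=x_j^\beta-u^0_{j,\beta}$ gives $P=\sum_SP^S$, where
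\[
P^S(x)=\sum_{\alpha:\,S(\alpha)=S}b_\alpha\prod_{j\in S}\big(x_j^{\alpha_j}-u^0_{j,\alpha_j}\big).
\]
Because the inputs are independent, the $P^S$ are orthogonal in $\mathrm L^2(\mu)$, and $\E[P\mid x_T]=\sum_{S\subset T}P^S$ for every $T$. By \eqref{eq:half} and the argument of \eqref{eq:rankin}, each $P^S$ has at most $\eps^{-q}$ terms. Each product in it is bounded by $2^k$. Cauchy--Schwarz gives
\begin{equation}\label{eq:influence}
I_j:=\sum_{S\ni j}\|P^S\|_{\mathrm L^2(\mu)}^2\le4^k\eps^{-q}\sum_{\alpha:\,\alpha_j\ne0}b_\alpha^2.
\end{equation}

\emph{Step 3: summing over the inputs.} Let $R_j$ be the sum of the terms of $R$ with $\alpha_j\ne0$, and let $\xi=(\xi_{j,\beta})$ be independent uniform signs. The last sum in \eqref{eq:influence} equals $\E R_j(\xi)^2$.

Fix $\xi$, and let $\omega_j$ be the sign of $R_j(\xi)$. The polynomial $s\mapsto R\big(((1+s\omega_j)\xi_{j,\beta})_{j,\beta}\big)$ is bounded by $M$ on the complex unit disc. Each term of $R$ contains at most one variable from each input, so the derivative at zero is $\sum_j|R_j(\xi)|$. By Cauchy's estimate, this sum is at most $M$. With \eqref{eq:bonami} and \eqref{eq:influence},
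\[
\sum_j\sqrt{I_j}\le6^k\eps^{-q/2}\sum_j\E|R_j(\xi)|\le6^k\eps^{-q/2}M=:M',\qquad M'\le\eps^{-C}.
\]

\emph{Step 4: selection.} Let $T=\{j:\sqrt{I_j}\ge\eps^2/M'\}$ and $P_T=\E[P\mid x_T]$. Then $|T|\le(M'/\eps)^2$ and $P_T\in V_T$. Since $P_T$ is an average of $P$ over the other inputs, $|P_T|\le2$ on $K$. Finally,
\[
\|P-P_T\|_{\mathrm L^2(\mu)}^2\le\sum_{j\notin T}I_j\le\frac{\eps^2}{M'}\sum_j\sqrt{I_j}\le\eps^2.
\]
Together with $|G-P|\le\eps$ on $K$, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ms}]
The algorithm of Theorem~\ref{thm:count} is linear, so all three complexities are at most $n(\eps;\theta)$. Theorem~\ref{thm:law} then gives the upper bound in (a) and the bound $J^{CL}$ in (b). Also, $\Nind\le\min\{\Ndep,\Nlin\}$.

\emph{Step 1: lower bounds for independent inputs.} Let $J\le1/\eps$, and put
\[
L_1=L-\tfrac12\log J-C_2\sqrt L,
\]
with a constant $C_2$ chosen below. For small $\eps$, we have $L_1\ge L/3$. Apply Lemma~\ref{lem:family} at accuracy $e^{-L_1}$, and write $D=|A|$. Let $\mu$ be the law of $(\pm r_\iota)$ with independent uniform signs. The functions $x^\alpha/r^\alpha$, $\alpha\in A$, are orthonormal in $\mathrm L^2(\mu)$. For $g$ uniform on $[-1,1]^A$, let
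\[
F_g(z)=\sum_{\alpha\in A}g_\alpha z^\alpha/r^\alpha.
\]

We bound $Z=\sup_{2B_\C}|F_g|$ by the Kahane--Salem--Zygmund argument \cite{Kah}. By homogeneity, $|F_g|\le eZ$ on $2(1+1/k)B_\C$. Cauchy's estimate shows that $F_g$ is $(ekZ/2)$-Lipschitz on $2B_\C$. The section of $2B_\C$ by the $d$ relevant coordinates has a $1/(3k)$-net with at most $(1+12k)^{2d}$ points. The number $Z$ is at most twice the maximum of $|F_g|$ on this net. At each net point, \eqref{eq:variance} and Hoeffding's inequality give
\[
\mathbb P\big(|F_g(z)|>s\sqrt D\,e^{L_1}\big)\le4e^{-s^2/4}.
\]
Hence, with probability at least $3/4$, we have $Z\le M:=Ce^{L_1}\sqrt{DdL}$, and then $F_g/M\in\cA_\R$.

Run an algorithm with at most $D/2$ samples on $F_g/M$, extending it arbitrarily to data from outside the class. Each sample is a real linear measurement of $g$. The coefficients of $M\widehat G$ in the orthonormal system form an estimate of $g$. By Lemma~\ref{lem:vector} and Bessel's inequality, with probability at least $1/2$ the target lies in $\cA_\R$ and the error exceeds $c_0\sqrt D/M$. Since $d\le Je^{C\sqrt L}$, the worst root-mean-square error is at least
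\[
\frac{c\,e^{-L_1}}{\sqrt{dL}}\ge\frac{c\,\eps\,e^{(C_2-C)\sqrt L}}{\sqrt L}.
\]
This exceeds $\eps$ if $C_2=C+1$ and $\eps$ is small. So $\Nind(\eps)>D/2$.

Replacing $L$ by $L_1\in[L/3,L]$ decreases $\Xi$ by at most a factor of three. Therefore
\[
\log\Nind(\eps)\ge\frac La+c\,\Xi-C\sqrt L-\frac{\log J}{2a}.
\]
If $J\le L^2$, the last term is absorbed by $C\sqrt L$. Otherwise $\Xi\ge\frac L2\log J$, and the last term is absorbed by $c\,\Xi$. This proves (a). If $J>1/\eps$, the same construction on the first $\lfloor1/\eps\rfloor$ inputs gives $\Nind(\eps)\ge e^{cL^2}$.

In the remaining steps $J>1/\eps$. We put $k=\lfloor L/(4\log(2\kappa))\rfloor$, so that $(2\kappa)^{-2k}\ge\sqrt\eps$.

\emph{Step 2: lower bound for dependent inputs.} Let $m$ be a power of two with $J/(2k)<m\le J/k$. Let $h_1,\dots,h_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix. Choose $k$ disjoint groups of $m$ inputs, and let $z^{(t)}\in\C^m$ collect the first coordinates of the inputs in group $t$. For $\mathbf b\in\{1,\dots,m\}^k$, define
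\[
\phi_{\mathbf b}(z)=\prod_{t=1}^k\Big(\frac{h_{b_t}\cdot z^{(t)}}{2m}\Big)^2.
\]
On $2B_\C$, we have $\sum_b|h_b\cdot z^{(t)}|^2=m\|z^{(t)}\|_2^2\le4m^2$. Hence $\sum_{\mathbf b}|\phi_{\mathbf b}|\le1$ there. So $\sum_{\mathbf b}g_{\mathbf b}\phi_{\mathbf b}\in\cA_\R$ for every $g\in[-1,1]^D$, where now $D=m^k$.

Let $\mu$ be uniform on the $D$ points of $K$ with $x^{(t)}=h_{b_t}/\kappa$ and all other coordinates zero. At the point indexed by $\mathbf b$, the target equals $(2\kappa)^{-2k}g_{\mathbf b}$. By Lemma~\ref{lem:vector}, every algorithm with at most $D/2$ samples has worst root-mean-square error at least $c_0\sqrt\eps/2>\eps$. Since $J>e^L$,
\[
\Ndep(\eps)\ge\tfrac12\big(J/(2k)\big)^k\ge J^{cL}.
\]

\emph{Step 3: lower bound for linear algorithms.} We use the standard dimension argument; see \cite{Bar}. Let the $x_{j,1}$ be independent uniform signs times $1/\kappa$, with all other coordinates zero. The $\binom Jk$ functions $\prod_{j\in S}(x_{j,1}/2)$ with $|S|=k$ belong to $\cA_\R$. They are orthogonal, with squared norm $(2\kappa)^{-2k}$.

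The output of a linear algorithm lies in a space of dimension at most $N$ that does not depend on the target. By Bessel's inequality, the average squared distance of these targets from that space is at least $(2\kappa)^{-2k}(1-N/\binom Jk)$. This exceeds $\eps^2$ if $N\le\frac12\binom Jk$. Hence $\Nlin(\eps)\ge\frac12(J/k)^k\ge J^{cL}$.

\emph{Step 4: upper bound for independent inputs.} Consider the sets $T$ with $|T|\le\eps^{-C}$, where $C$ is the constant of Theorem~\ref{thm:junta}. Apply \eqref{eq:rankin} and \eqref{eq:oneinput} to the inputs in $T$, with $\rho^s=1/(1+|T|)$. This gives $\dim V_T\le e^{CL^2}$.

For each such $T$, choose an $\eps$-net of $\{P\in V_T:\sup_K|P|\le2\}$ in the uniform norm, with at most $(5/\eps)^{\dim V_T}$ elements. Let $\mathcal F$ be the union of these nets. It does not depend on $\mu$ or $G$, and
\[
\log(2|\mathcal F|)\le e^{CL^2}+\eps^{-C}\log J.
\]
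By Theorem~\ref{thm:junta}, some member of $\mathcal F$ is within $3\eps$ of $G$ in $\mathrm L^2(\mu)$. Let $\widehat G$ minimize the empirical squared error over $\mathcal F$ on $N$ i.i.d.\ samples. The losses are bounded by nine, so Hoeffding's maximal inequality gives
\[
\E\|G-\widehat G\|_{\mathrm L^2(\mu)}^2\le9\eps^2+C\sqrt{\log(2|\mathcal F|)/N}.
\]
This is at most $16\eps^2$ once $N\ge C\eps^{-4}\log(2|\mathcal F|)$. The argument of this step is valid for all $J$. Applying it with $\eps/4$ in place of $\eps$ completes the proof.
\end{proof}

\end{document}
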